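# Exponential Gaussian Distributions Form a Second-Order Complete Class for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shu et al. (2024) found that Exponential Standard Gaussian (ESG) noise certifies almost the same $\ell_2$ radius as Gaussian noise in high dimension $d$, whatever its exponent $\eta$. We determine how far any noise can improve on this tie. Let $A$ be the sampling probability and $a=\Phi^{-1}(A)$. We first prove that ESG certifies
$$\sigma\Big(a+\frac{a(\eta-2)(6-\eta a^2)}{8\eta d}+O(d^{-3/2})\Big).$$
We then prove a matching converse below a threshold $A^*\approx0.99903$. For every noise distribution of the same power, with no symmetry or regularity assumed, a single ESG certifies as much up to $o(1/d)$, simultaneously for all $A$ in any given compact subset of $(1/2,A^*)$. In particular, the largest possible gain over the Gaussian is $\sigma a(a-\sqrt3)^2/(4d)+o(1/d)$, attained by $\eta=2\sqrt3/a$. The threshold $A^*$ is sharp.

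## 1 Introduction

Randomized smoothing (RS) defends a classifier by taking a majority vote over noisy copies of its input. If the correct label has probability $A$ under Gaussian noise of variance $\sigma^2$, the vote cannot change within $\ell_2$ distance $\sigma\Phi^{-1}(A)$ (Cohen et al., 2019). Many other distributions have been tried in the hope of certifying more with the same noise power (Yang et al., 2020; Zhang et al., 2020; Li et al., 2022).

Shu et al. (2024) studied the ESG family, whose densities are proportional to $\exp(-c\|z\|^\eta)$. They derived an approximate certificate that does not involve $\eta$ and converges to the Gaussian one. They concluded that many ESG distributions share the Gaussian's place as the best noise, and they expected their second family, the Exponential General Gaussian (EGG), not to displace them. This leaves open what the exponent does, and whether a distribution outside the family can do better.

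We answer both questions. The exponent acts at order $1/d$, where it trades radius on low-confidence inputs against radius on high-confidence inputs. Below $A^*$, this is the only trade available to any noise. In the language of decision theory, ESG is an essentially complete class to second order: optimizing over all distributions on $\mathbb R^d$ reduces to choosing $\eta$.

Our contributions are:

- The exact $1/d$ term of the ESG certificate, with error $O(d^{-3/2})$ (Theorem 4.1).
- A proof that every noise is dominated by one ESG up to $o(1/d)$ (Theorem 5.1). This gives the optimal radius and the optimal average radius over all noises (Corollary 5.2).
- An example showing that the domination fails for every $A>A^*$ (Proposition 5.3).

## 2 Related work

Cohen et al. (2019) obtained the tight Gaussian certificate from the Neyman–Pearson lemma. Yang et al. (2020) and Zhang et al. (2020) computed such certificates for other distributions, and Hong et al. (2022) tuned the shape of the noise numerically. The impossibility results of Yang et al. (2020), Blum et al. (2020), Kumar et al. (2020) and Wu et al. (2021) concern the order of growth of the radius. They do not separate distributions that tie to first order.

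The closest results come from differential privacy. Dong et al. (2021) proved a central limit theorem that gives the first-order tie for ESG with $\eta\ge1$. They also used the Cramér–Rao inequality to show that the Gaussian is first-order optimal in a class of log-concave noises. Wei et al. (2026) proved first-order optimality of the Gaussian among all additive noises for $(\varepsilon,\delta)$-privacy with small $\delta$. They found better radial noises numerically in low dimension and left finite-dimensional rates open. We borrow two of their ideas: tests whose threshold depends on the norm, and a tangent-line bound in the squared norm.

Wei et al. reduce to radial noise by averaging over rotations, which works because their constraint is convex in the noise. That argument does not apply to RS, where a test must have mass $1/2$ in the chosen direction and the associated multiplier varies with the direction. We instead control fluctuations over directions, in the tradition of Sudakov (1978). Fluctuations below the scale $d^{-1/2}$ are known under extra hypotheses on the distribution (Klartag and Sodin, 2012; Bobkov et al., 2020). We show that a noise violating the hypothesis we need has a worse certificate.

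## 3 Preliminaries

**Problem setup.** Norms are Euclidean. We write $\phi$ and $\Phi$ for the standard normal density and CDF, and $\bar\Phi=1-\Phi$. Let $\mathfrak P_d(\sigma)$ be the set of all Borel distributions on $\mathbb R^d$ with $\mathbb E\|z\|^2\le\sigma^2d$. A *test* is a measurable map $\mathbb R^d\to[0,1]$.

**Randomized smoothing.** For $z\sim\mathcal P$ and $A\in(1/2,1)$, the tight certified radius is
$$r_{\mathcal P}(A)=\inf\big\{\rho>0:\ \mathbb Ef(z)\ge A,\ \mathbb Ef(z+\rho u)\le\tfrac12\ \text{ for some test } f \text{ and unit vector } u\big\}.$$
Substituting $h(x)=1-f(x+\rho u)$ leads to
$$\beta_{\mathcal P}(\rho)=\inf\big\{\mathbb Eh(z-\rho u):\ \|u\|=1,\ h\text{ a test},\ \mathbb Eh(z)\ge\tfrac12\big\}.$$
We call $\mathbb Eh(z)$ the *level* of $h$. If $\beta_{\mathcal P}(\rho)<1-A$, then $r_{\mathcal P}(A)\le\rho$. If $\beta_{\mathcal P}>1-A$ on $(0,\rho]$, then $r_{\mathcal P}(A)\ge\rho$.

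**Exponential Gaussian distributions.** The ESG distribution $\mathcal S(\sigma,\eta)$ has density proportional to $\exp(-c\|z\|^\eta)$. The EGG distribution $\mathcal G(\sigma,\eta,k)$ has density proportional to $\|z\|^{-2k}\exp(-c\|z\|^\eta)$. In each case $c$ is fixed by $\mathbb E\|z\|^2=\sigma^2d$. The Gaussian is $\mathcal S(\sigma,2)$.

## 4 ESG's certifications: the exponent enters at order $1/d$

Define
$$G(a,\eta)=\frac{a(\eta-2)(6-\eta a^2)}{8\eta}=\frac18\Big(6a+2a^3-\eta a^3-\frac{12a}{\eta}\Big).\tag{1}$$

**Theorem 4.1.** *Uniformly for $a=\Phi^{-1}(A)$ and $\eta$ in compact subsets of $(0,\infty)$,*
$$r_{\mathcal S(\sigma,\eta)}(A)=\sigma\Big(a+\frac{G(a,\eta)}d+O(d^{-3/2})\Big).$$

The proof expands the Neyman–Pearson test on each sphere and then averages over the norm of the noise. It is given in Appendix A.

Shu et al. obtain their beta-distribution formula by freezing the norm at its typical value. By expansion (3) below, that formula gives $\sigma(a+(3a-a^3)/(4d)+O(d^{-2}))$. Theorem 4.1 therefore shows that their approximation is accurate to $O(1/d)$, and that this order cannot be improved for any exponent.

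## 5 Certifications of arbitrary noise: no better than one ESG

Let $a^*\approx3.099$ be the positive root of
$$\frac{\bar\Phi(a)}{\phi(a)}+\sqrt{\frac\pi2}=\frac a2,\tag{2}$$
which is unique because the left side decreases. Put $A^*=\Phi(a^*)$.

**Theorem 5.1** (ESG is a second-order complete class). *Let $0<a_1\le a_2<a^*$ and $\varepsilon>0$. For all sufficiently large $d$ and every $\mathcal P\in\mathfrak P_d(\sigma)$, there is an exponent $\eta\in[2\sqrt3/a_2,\,2\sqrt3/a_1]$ such that*
$$r_{\mathcal P}(A)\le r_{\mathcal S(\sigma,\eta)}(A)+\frac{\varepsilon\sigma}d\qquad\text{for all }A\in[\Phi(a_1),\Phi(a_2)].$$

We outline the proof and give the details in Appendix B. Let $v=\|z\|^2/(\sigma^2d)$.

1. Unless $v\to1$ in probability, the noise loses a constant amount of radius.
2. If independent copies of the noise have unusually large inner products, a test can first shrink its input by a nonlinear map. This removes noise power while almost preserving shifts, so the noise loses much more than $1/d$.
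3. Otherwise, the level of our test varies by $o(d^{-2/3})$ over directions, and it can be corrected at cost $o(1/d)$.
4. The resulting bound involves the noise only through the variance $V/d$ of $v$ near $1$. The ESG with $\eta=4/V$ attains it at every $A$ at once.

**Corollary 5.2.** *Write $a=\Phi^{-1}(A)$, with all sampling probabilities in $(1/2,A^*)$.*

**(a) Optimal radius.** *For fixed $A$,*
$$\sup_{\mathcal P\in\mathfrak P_d(\sigma)}r_{\mathcal P}(A)=\sigma\Big(a+\frac{a(a-\sqrt3)^2}{4d}+o(1/d)\Big),$$
*and ESG with $\eta=2\sqrt3/a$ attains this expansion.*

**(b) Optimal average radius.** *If $A$ is random with a fixed law of compact support in $(1/2,A^*)$, then*
$$\sup_{\mathcal P\in\mathfrak P_d(\sigma)}\mathbb E\,r_{\mathcal P}(A)=\sigma\Big(\mathbb Ea+\frac{\big(\sqrt{\mathbb Ea^3}-\sqrt{3\mathbb Ea}\big)^2}{4d}+o(1/d)\Big),$$
*and ESG with $\eta=\sqrt{12\,\mathbb Ea/\mathbb Ea^3}$ attains this expansion.*

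**(c) No two-sided gain.** *If $A_1\le\Phi(\sqrt3)\le A_2$, no sequence of noises in $\mathfrak P_d(\sigma)$ beats the Gaussian by $\Omega(1/d)$ at both $A_1$ and $A_2$.*

**(d) EGG.** *For fixed $A$, $\eta$ and $d-2k>0$, we have $\limsup_d r_{\mathcal G(\sigma,\eta,k)}(A)<\sigma a$.*

The table evaluates (a). The Gaussian is second-order optimal only at $A=\Phi(\sqrt3)\approx0.958$.

| $A$ | 0.6 | 0.8 | 0.9 | $\Phi(\sqrt3)$ | 0.99 | 0.999 |
|---|---|---|---|---|---|---|
| Optimal $\eta$ | 13.67 | 4.12 | 2.70 | 2 | 1.49 | 1.12 |
| Gain, in units of $\sigma/d$ | 0.138 | 0.167 | 0.065 | 0 | 0.205 | 1.425 |

The threshold in Theorem 5.1 cannot be raised.

**Proposition 5.3.** *For each $A>A^*$ there is $c>0$ such that, in every dimension, some $\mathcal P\in\mathfrak P_d(\sigma)$ has $r_{\mathcal P}(A)\ge\sigma(\Phi^{-1}(A)+c)$.*

Appendix C proves the corollary and the proposition.

## 6 Conclusion

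For each $A<A^*$ and large $d$, no noise improves the Gaussian radius by more than $1.45\sigma/d$, and the ESG family already attains every improvement available at that order.

Our comparison holds the sampling probability fixed, so it does not address how the noise affects the accuracy of a given classifier. It also does not cover double sampling. The dimension threshold in Theorem 5.1 is not explicit, and the single value $A=A^*$ is left open.

## References

- Atkinson, K. and Han, W. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
- Blum, A., Dick, T., Manoj, N. and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.
- Bobkov, S., Chistyakov, G. and Götze, F. Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.*, 2020.
- Cohen, J., Rosenfeld, E. and Kolter, J. Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
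- Dong, J., Su, W. and Zhang, L. A central limit theorem for differentially private query answering. arXiv:2103.08721, 2021.
- Hong, H., Wang, B. and Hong, Y. UniCR: Universally approximated certified robustness via randomized smoothing. arXiv:2207.02152, 2022.
- Klartag, B. and Sodin, S. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.*, 2012.
- Kumar, A., Levine, A., Goldstein, T. and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- Li, L., Zhang, J., Xie, T. and Li, B. Double sampling randomized smoothing. *ICML*, 2022.
- Shu, Y., Xiao, X., Wang, D., Cao, Y., Chen, S., Xue, M., Li, L. and Li, B. Effects of exponential Gaussian distribution on (double sampling) randomized smoothing. *ICML*, 2024. arXiv:2406.02309.
- Sudakov, V. N. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.
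- Wei, Y., Bienstock, A. and Polychroniadou, A. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. *ICML*, 2026. arXiv:2606.08681.
- Wu, Y., Bojchevski, A., Kuvshinov, A. and Günnemann, S. Completing the picture: Randomized smoothing suffers from the curse of dimensionality for a large family of distributions. *AISTATS*, 2021.
- Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I. and Li, J. Randomized smoothing of all shapes and sizes. *ICML*, 2020.
- Zhang, D., Ye, M., Gong, C., Zhu, Z. and Liu, Q. Black-box certification with randomized smoothing: A functional optimization based framework. *NeurIPS*, 2020.

# Appendix

By scaling we take $\sigma=1$. The dimension is large, and $c,C$ are positive constants independent of $d$. When $u$ is random, it is uniform on the unit sphere and independent of the noise. For the vector $x$ under discussion we write $v=\|x\|^2/d$ and $y=v-1$. We put $\lambda=e^{-\rho^2/2}$, so that $\lambda\phi(0)=\phi(\rho)$.

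## A Proof of Theorem 4.1

### A.1 Preliminaries

**Projections of the sphere.** The variable $\xi=\sqrt d\,u_1$ has density $\phi_d(t)\propto(1-t^2/d)_+^{(d-3)/2}$. Hence $\phi_d(t)\le Ce^{-t^2/4}$ and, locally uniformly in $t$,
$$\phi_d(t)=\phi(t)\Big(1-\frac{t^4-6t^2+3}{4d}\Big)+O(d^{-2}),\qquad \mathbb P\{\xi>t\}=\bar\Phi(t)-\frac{\phi(t)(t^3-3t)}{4d}+O(d^{-2}).\tag{3}$$
For $v\ge0$, let $Q_d(v,t)=\mathbb P\{\sqrt v\,\xi>t\}$. Define $Q$ in the same way with a standard normal in place of $\xi$. Then $\sup|Q_d-Q|\to0$. A symmetric unimodal density is at most $1/(2|t|)$ at $t$, so
$$|Q_d(v,t)-Q_d(v,t')|\le C|t-t'|\qquad\text{for all }v\ge0,\ t\ge c,\ t'\in\mathbb R.\tag{4}$$

**Threshold tests.** For a function $\theta$, let $S_u(\theta)=\{x:\langle x,u\rangle>\theta(\|x\|^2/d)\}$. For any $x$ with $\|x\|^2=dv$, define
$$L_\theta(v)=\mathbb P_u\{x-\rho u\in S_u(\theta)\}-\lambda\big(\mathbb P_u\{x\in S_u(\theta)\}-\tfrac12\big).$$
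With $w=\langle x,u\rangle$, the first event reads
$$w-\rho-\theta\big(v+(\rho^2-2\rho w)/d\big)>0.$$
If $\theta$ is $C$-Lipschitz on $\mathbb R$, the left side increases in $w$ with slope $1+O(1/d)$. It then has a unique zero $\tau_\theta(v)$, and
$$L_\theta(v)=Q_d(v,\tau_\theta(v))-\lambda\big(Q_d(v,\theta(v))-\tfrac12\big),\qquad|\tau_\theta(v)-\rho-\theta(v)|\le\frac{C(1+|\theta(v)|)}d.\tag{5}$$
For a constant $t$, we also get $\tau_{\theta+t}-\tau_\theta=t(1+O(1/d))$.

**The limiting problem.** For $s\in\mathbb R$, let
$$\Lambda_s(v,t)=Q(v,\rho+t)-e^{-\rho s}\big(Q(v,t)-\tfrac12\big).$$
For $v>0$,
$$\partial_t\Lambda_s=v^{-1/2}\phi(t/\sqrt v)\big(e^{-\rho s}-e^{-\rho(2t+\rho)/(2v)}\big).$$
The minimum over $t$ is therefore $F_s(v):=\Lambda_s(v,sv-\rho/2)$. This function is bounded and continuous on $[0,\infty)$, and
$$F_s(0)=-\frac{e^{-\rho s}}2,\qquad F_s'(v)=\frac{\rho}{2v^{3/2}}\,\phi\Big(s\sqrt v+\frac{\rho}{2\sqrt v}\Big),\qquad\frac{F_s''(v)}{F_s'(v)}=\frac{\rho^2-12v-4s^2v^2}{8v^2}.\tag{6}$$
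So $F_s$ is strictly increasing, strictly convex up to one inflection point, and strictly concave after it.

When $s=\rho/2$ we drop the subscript. The minimizer is then $t=\rho y/2$, and
$$F(1)=\bar\Phi(\rho),\quad F'(1)=\tfrac12\rho\phi(\rho),\quad F''(1)=-\tfrac34\rho\phi(\rho),\quad\partial_t^2\Lambda(1,0)=\rho\phi(\rho).\tag{7}$$

**Lemma A.1** (Expansion on one sphere). *Let $0<\delta\le1/4$, $0<\rho\le C_0$ and $0\le\kappa\le C_0$. Suppose that $\theta$ is $C_0$-Lipschitz, that $|\theta''|\le C_0$ for $|y|<2\delta$, and that*
$$|\theta(1)|\le C_0/d,\qquad|\theta'(1)-\rho(1-\kappa)/2|\le C_0/d.$$
*Then for $d\ge d_0(C_0,\delta)$ and $|y|\le\delta$,*
$$L_\theta(v)=\bar\Phi(\rho)+\frac{\phi(\rho)}8\Big[4\rho y+(\kappa^2\rho^3-3\rho)y^2+\frac{6\rho+2\rho^3-4\kappa\rho^3}d\Big]+O(|y|^3+d^{-3/2}).\tag{8}$$
*The implied constant depends only on $C_0$.*

*Proof.* By (5), $\tau_\theta=\rho+O(|y|+1/d)$. Substituting this into the equation defining $\tau_\theta$ gives
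$$\tau_\theta=\rho+\theta(v)-\rho^2\theta'(1)/d+O(|y|/d+d^{-2}).$$
Then (3) and (5) give
$$L_\theta(v)=\Lambda(v,\theta(v))+\frac{\phi(\rho)}d\Big[\frac{\rho^3(1-\kappa)}2-\frac{\rho^3-3\rho}4\Big]+O(|y|/d+d^{-2}).$$
The value $\theta(v)$ differs from the minimizer $\rho y/2$ by $-\kappa\rho y/2+O(y^2+1/d)$. By (7),
$$\Lambda(v,\theta(v))=F(v)+\tfrac18\kappa^2\rho^3\phi(\rho)y^2+O(|y|^3+|y|/d+d^{-2}).$$
Expand $F$ by (7), and use $|y|/d\le|y|^3+d^{-3/2}$. ∎

### A.2 Proof of the theorem

Let $\kappa=\eta/2$ and $\rho\in(0,R]$ for a fixed $R$. The ESG density is $p(x)\propto\exp(-bdv^\kappa/\eta)$ for some $b>0$, and $bdv^\kappa/\eta\sim\Gamma(d/\eta,1)$. The normalization $\mathbb Ey=0$ and Stirling's series give
$$b=1+O(1/d),\qquad\mathbb Ey^2=\frac2{\kappa d}+O(d^{-2}),\qquad\mathbb Ey^4=O(d^{-2}).$$

The Neyman–Pearson set $\{x:p(x+\rho u)<\lambda p(x)\}$ equals $S_u(\theta)$, where
$$\theta(v)=\frac d{2\rho}\Big[\Big(v^\kappa+\frac{\kappa\rho^2}{bd}\Big)^{1/\kappa}-v\Big]-\frac\rho2=\frac\rho2\Big[\frac1b\int_0^1\Big(v^\kappa+\frac{s\kappa\rho^2}{bd}\Big)^{1/\kappa-1}ds-1\Big].$$
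In $C^2[1/2,3/2]$, this is $\frac\rho2(v^{1-\kappa}-1)+O(1/d)$. For $|y|\le1/4$, only the values of $\theta$ on that interval affect $L_\theta(v)$, so Lemma A.1 applies. For $|y|>1/4$, (8) holds trivially because $L_\theta$ is bounded. Taking expectations,
$$\mathbb EL_\theta(v)=\bar\Phi(\rho)+\phi(\rho)G(\rho,\eta)/d+O(d^{-3/2}).\tag{9}$$

The set $S_u(\theta)$ minimizes $\mathbb Eh(z-\rho u)-\lambda(\mathbb Eh(z)-\frac12)$ over all tests $h$. By rotation invariance, $\beta(\rho)\ge\mathbb EL_\theta(v)$.

For the reverse inequality, Taylor expansion shows that $S_u(\theta+t)$ has level $\frac12-\phi_d(0)t+O(1/d)$, uniformly for $|t|\le d^{-1/2}$. Some $t=O(1/d)$ therefore gives level exactly $1/2$, and then $\beta(\rho)\le\mathbb EL_{\theta+t}(v)$. Lemma A.1 gives the same expansion (9) for $\theta+t$.

Hence $\beta(\rho)=\bar\Phi\big(\rho-G(\rho,\eta)/d+O(d^{-3/2})\big)$ uniformly on $(0,R]$. Comparing with $1-A=\bar\Phi(a)$ proves the theorem. ∎

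## B Proof of Theorem 5.1

In this appendix $\rho$ stays in a fixed compact subset of $(0,a^*)$, and $\kappa\ge0$ stays bounded. Let $\omega(v)=\min(y^2,|y|)$. Our main threshold is
$$\theta(v)=\tfrac\rho2\big(y-\kappa\chi(y)\big),\qquad\chi(y)=\max(-2\delta,\min(y,2\delta)),\tag{10}$$
where $\delta\in(0,1/4]$ is fixed and $\kappa\delta\le1/16$. For $|t|\le\rho/16$, (5) and (10) give
$$\theta(v)+t\le-\rho/8\quad(0\le v\le\tfrac12),\qquad\quad\min\{\rho+\theta(v)+t,\ \tau_{\theta+t}(v)\}\ge\rho/4\quad(v\ge0).\tag{11}$$

### B.1 Lemmas on the norm of the noise

The first lemma penalizes any macroscopic spread of the norm. The second makes the penalty quantitative.

**Lemma B.1.** *Let $v\ge0$ be random with $\mathbb Ev\le1$, and not almost surely equal to $1$. Then some $s\in\mathbb R$ satisfies*
$$\mathbb EQ(v,sv-\rho/2)>\tfrac12,\qquad\mathbb EQ(v,sv+\rho/2)<\bar\Phi(\rho).$$

*Proof.* If $\mathbb P\{v=0\}\ge1/2$, any large $s$ works. Otherwise, the first expectation decreases strictly and continuously in $s$ from $1$ to $\mathbb P\{v=0\}$. Choose $s$ so that it equals $1/2$. The second expectation is then $\mathbb EF_s(v)$. It suffices to prove $\mathbb EF_s(v)<\bar\Phi(\rho)$, since we may afterwards decrease $s$ slightly.

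Let $v_1$ maximize $(F_s(v)-F_s(0))/v$, and put $q=\max(v_1,1)$. Since $F_s$ is convex and then concave, its tangent at $q$ lies above it on $[0,\infty)$. The tangent has positive slope. It touches $F_s$ only at $q$ and, when $q=v_1$, at $0$. Thus
$$\mathbb EF_s(v)\le(1-1/q)F_s(0)+F_s(q)/q.\tag{12}$$

If $q=1$, the inequality is strict because $v\not\equiv1$, and $F_s(1)\le\Lambda_s(1,0)=\bar\Phi(\rho)$.

If $q\ge2$, then $F_s(q)\le\Lambda_s(q,\infty)=-F_s(0)$, so the right side of (12) is at most $0$.

If $1<q<2$, use $F_s(q)\le\Lambda_s(q,\sqrt q\,\Phi^{-1}(q/2))$. The terms containing $e^{-\rho s}$ cancel, and (12) is at most
$$\beta_q(\rho):=q^{-1}\,\bar\Phi\big(\rho/\sqrt q+\Phi^{-1}(q/2)\big).\tag{13}$$
The sign of $\bar\Phi(\rho)-\beta_q(\rho)$ is that of $K(\log q)$, where
$$K(l)=\rho e^{-l/2}+\Phi^{-1}(e^l/2)+\Phi^{-1}(e^l\bar\Phi(\rho)).$$
The function $K$ is convex because $\log\Phi$ is increasing and concave. Also $K(0)=0$, and
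$$K'(0)=-\rho/2+\sqrt{\pi/2}+\bar\Phi(\rho)/\phi(\rho),\tag{14}$$
which is positive by (2). Hence $K(\log q)>0$. ∎

**Lemma B.2.** *Let $\theta$ be as in (10). For $d\ge d_0(\delta)$ and $|y|>\delta$,*
$$L_\theta(v)\le\bar\Phi(\rho)+\tfrac12\rho\phi(\rho)y-c\,\omega(v)+C\kappa^2\delta^2,\tag{15}$$
*with $c,C$ independent of $\delta$. If $\kappa=0$, then for all $v\ge0$,*
$$L_\theta(v)\le\bar\Phi(\rho)+\tfrac12\rho\phi(\rho)y-c\,\omega(v)+C/d.\tag{16}$$

*Proof.* By (7), the inflection point of $F$ lies below $1$. The tangent at $1$ is therefore strictly above $F$ on the concave part, except at $v=1$. At $v=0$, it is strictly above $F$ exactly when $\bar\Phi(\rho)-\rho\phi(\rho)/2>-\lambda/2$, which is the condition $\rho<a^*$. Convexity handles the remaining points. The gap is quadratic near $1$ and linear at infinity, so compactness gives
$$F(v)\le\bar\Phi(\rho)+\tfrac12\rho\phi(\rho)y-2c\,\omega(v).$$

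The derivative $\partial_t^2Q(v,t)$ is bounded when $v\ge1/2$ or $|t|\ge\rho/8$. Since $|\theta(v)-\rho y/2|\le\rho\kappa\delta\le\rho/16$, Taylor's theorem at the minimizer gives $\Lambda(v,\theta(v))\le F(v)+C\kappa^2\delta^2$. By (4), (5) and (11),
$$|L_\theta(v)-\Lambda(v,\theta(v))|\le o(1)(1+v)$$
uniformly in $v$. For $|y|>\delta$ and large $d$, this is at most $c\,\omega(v)$, which proves (15).

For (16), fix $\delta$ so small that the term $-\frac38\rho\phi(\rho)y^2$ in (8) absorbs the cubic error, and combine (8) with (15). ∎

### B.2 Lemmas on the direction of the shift

In this subsection constants may depend on $\delta$. Let $W$ be a centered random vector with $\mathbb EWW^{\mathsf T}\preceq CI$, and let $W'$ be an independent copy. Put $v=\|W\|^2/d$, $v'=\|W'\|^2/d$ and
$$M(W)=\mathbb E\omega(v)+|\mathbb Ey|,\qquad\mu(W)=d^{-3/2}\,\mathbb E\big[|\langle W,W'\rangle|^3;\ v,v'\in[\tfrac12,2]\big].$$
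We will use three elementary bounds:
$$\mathbb P\{v\notin[\tfrac12,2]\}\le4M,\qquad\mathbb E\langle W,W'\rangle^2\le Cd,\qquad\mu\le C\sqrt d.$$

**Lemma B.3** (Fluctuations over directions).

*(a) Let $g$ be bounded and measurable, with $\operatorname{Var}_\xi g(v,\sqrt v\xi)\le N\min(v^2,1)$ for every $v\ge0$. Then $X(u)=\mathbb E_Wg(v,\langle W,u\rangle)$ satisfies $\operatorname{Var}_uX\le CN/d$.*

*(b) For $\theta$ as in (10), the level $\alpha(u)=\mathbb P_W\{W\in S_u(\theta)\}$ satisfies*
$$\|\alpha-\tfrac12\|_{L^2(u)}\le C\big(M+\sqrt{1+\mu}\;d^{-3/4}\big).$$

*Proof.* Let $g_k(v)$ be the coefficients of $g(v,\sqrt v\xi)$ in the orthonormal polynomials of $\xi$. Let $\gamma$ be the cosine of the angle between $W$ and $W'$. Zero vectors contribute nothing below, since $g_k(0)=0$ for $k\ge1$. The Funk–Hecke formula and Laplace's integral (Atkinson and Han, 2012, Chapter 2) give
$$\operatorname{Var}X=\sum_{k\ge1}\mathbb E[g_k(v)g_k(v')P_k(\gamma)],\qquad P_k(\gamma)=\mathbb E\big(\gamma+i\sqrt{1-\gamma^2}\,U\big)^k,$$
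where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base of the power has modulus at most $\min(1,|\gamma|+|U|)$. Hence $P_1(\gamma)=\gamma$, and
$$|P_k(\gamma)|\le C(|\gamma|^j+d^{-j/2})\qquad\text{for }j\in\{2,3\},\ k\ge j.\tag{17}$$
We also use $\|\mathbb E[fW]\|^2\le C\,\mathbb Ef^2$ for scalar random variables $f$.

(a) The term $k=1$ equals $d^{-1}\|\mathbb E[g_1(v)v^{-1/2}W]\|^2\le CN/d$. By Cauchy–Schwarz in $k$ and (17), the other terms sum to at most
$$CN\big(\mathbb E[vv'\gamma^2]+1/d\big)=CN\big(\mathbb E\langle W,W'\rangle^2/d^2+1/d\big)\le CN/d.$$

(b) Take $g(v,w)=(\mathbf 1\{w>\theta(v)\}-\frac12)\,\mathbf 1\{v\in[\frac12,2]\}$. Then $|\alpha-\frac12-X|\le2M$. On $[\frac12,2]$,
$$g_0(v)=-\phi_d(0)\theta'(1)y+O(y^2),\qquad g_1(v)=g_1(1)+O(|y|),\qquad g_2(v)=O(|y|).$$
The last estimate uses that $g(1,\cdot)$ is odd almost everywhere. The first estimate gives $|\mathbb EX|\le CM$.

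Since $W$ is centered, the term $k=1$ equals
$$d^{-1}\big\|\mathbb E\big[(g_1(v)v^{-1/2}-g_1(1))W\big]\big\|^2\le CM/d.$$
For $k=2$, use $2|g_2(v)g_2(v')|\le g_2(v)^2+g_2(v')^2$, (17), and $\mathbb E_{W'}[\gamma^2;v'\ge\frac12]\le C/d$. This bounds the term by $CM/d$. By (17), the terms $k\ge3$ sum to at most $C(1+\mu)d^{-3/2}$. Finally, $\sqrt{M/d}\le M+1/d$. ∎

The next lemma replaces symmetrization. It allows the test to preprocess its input by a map $T$.

**Lemma B.4** (Correcting the level). *Let $z\sim\mathcal P$, let $T$ be measurable, and suppose that $W=T(z)$ is as above, with $M$ sufficiently small. For $\theta$ as in (10), put*
$$\zeta=\sup_{|t|\le\rho/16}\mathbb P_{z,u}\big\{T(z-\rho u)\in S_u(\theta+t),\ W-\rho u\notin S_u(\theta+t)\big\}.$$
*Then*
$$\beta_{\mathcal P}(\rho)\le\mathbb EL_\theta(v)+3\zeta+C\big(M^{3/2}+Md^{-1/3}+(1+\mu)d^{-13/12}\big).$$

*Proof.* Set $\ell=M+\sqrt{1+\mu}\,d^{-3/4}$ and $t=\sqrt\ell+d^{-1/3}$. Then $t\le\rho/16$, $M\le\ell\le t^2$ and $1/d\le t^3$. For $j\in\{-1,0,1\}$, define
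$$\alpha_j(u)=\mathbb P_W\{W\in S_u(\theta+jt)\},\qquad\mathcal L_j(u)=\mathbb P_W\{W-\rho u\in S_u(\theta+jt)\}-\lambda\big(\alpha_j(u)-\tfrac12\big).$$
Thus $\mathbb E_u\mathcal L_j=\mathbb EL_{\theta+jt}(v)$.

*Variances.* The differences $\alpha_{\pm1}-\alpha_0$ and $\mathcal L_{\pm1}-\mathcal L_0$ are combinations of probabilities that $\langle W,u\rangle$ lies in an interval of length at most $2t$. By (11), these intervals stay at distance at least $\rho/8$ from $0$ when $v\le1/2$. Since $\phi_d(x)\le Ce^{-x^2/4}$, each interval has probability at most $Ct\min(v^2,1)$ under $\sqrt v\xi$. By Lemma B.3(a), all four differences have variance at most $Ct/d\le Ct^4$.

*Means.* Since $v\in[\frac12,2]$ with probability at least $1/2$, both $\mathbb E_u(\alpha_{-1}-\alpha_0)$ and $\mathbb E_u(\alpha_0-\alpha_1)$ are at least $2c_0t$ for some $c_0>0$. For $v\in[\frac12,2]$, (3) and (5) give
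$$L_{\theta\pm t}(v)-L_\theta(v)=\mp t\big(\phi(\rho)-\lambda\phi(0)+O(|y|+t)\big)=O(y^2+t^2).$$
Other values of $v$ contribute $O(M)$. With the variance bound, this gives $\|\mathcal L_{\pm1}-\mathcal L_0\|_{L^2(u)}\le Ct^2$.

*Correction.* Call $u$ good if $|\alpha_0-\frac12|\le c_0t$ and $|\alpha_{\pm1}-\alpha_0|\ge c_0t$ for both signs. Lemma B.3(b) gives $\|\alpha_0-\frac12\|_{L^2(u)}\le C\ell$. By Chebyshev's inequality, $u$ is bad with probability at most $Ct^2$.

For good $u$, mix the indicator of $S_u(\theta)$ with that of $S_u(\theta+t)$ or $S_u(\theta-t)$ to obtain a test $h_u$ with $\mathbb Eh_u(W)=1/2$. The mixing weight is at most $|\alpha_0-\frac12|/(c_0t)$. For bad $u$, mix instead with the constant $0$ or $1$, with weight at most $2|\alpha_0-\frac12|$.

The functional $\mathbb Eh(W-\rho u)-\lambda(\mathbb Eh(W)-\frac12)$ is affine in $h$ and bounded. Therefore
$$\mathbb E_Wh_u(W-\rho u)\le\mathcal L_0+C|\alpha_0-\tfrac12|\Big(\frac{|\mathcal L_1-\mathcal L_0|+|\mathcal L_{-1}-\mathcal L_0|}t+\mathbf 1\{u\text{ bad}\}\Big).$$
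By Cauchy–Schwarz, the average of the right side over $u$ is at most $\mathbb EL_\theta(v)+C\ell t$.

For every $u$, the test $h_u\circ T$ has level $1/2$ under $\mathcal P$. Replacing $W-\rho u$ by $T(z-\rho u)$ adds at most $3\zeta$ on average. It remains to note that
$$\ell t=\ell^{3/2}+\ell d^{-1/3}\le C\big(M^{3/2}+Md^{-1/3}+(1+\mu)d^{-13/12}\big).\qquad∎$$

The last lemma turns a large value of $\mu$ into a reduction of noise power. Call $z$ *balanced* if it is centered, $\mathbb E\|z\|^2\le d$ and $\mathbb Ezz^{\mathsf T}\preceq4I$.

**Lemma B.5** (Shrinkage). *For balanced $z$, there are a number $m\ge\mu(z)$ and a map $T$ such that $W=T(z)$ is centered, has covariance at most $196I$, and satisfies*
$$\mathbb E\|W\|^2\le d-2m+144,\qquad\mu(W)\le C(1+m),\qquad M(W)\le M(z)+\frac C{\sqrt d},\qquad\zeta\le\frac{C\log d}d.$$

*Proof.* Let $z'$ be an independent copy of $z$, and let $e=d^{-1/2}z'\,\mathbf 1\{\|z'\|^2\le3d\}$. Then $\|e\|\le2$ and $\mathbb Eee^{\mathsf T}\preceq4I/d$. Define
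$$\psi(s)=s\min(|s|,3\sqrt d),\qquad B(x)=\mathbb E_e[\psi(\langle x,e\rangle)e],$$
$$T(x)=x-B(x)+\mathbb EB(z),\qquad m=\mathbb E\langle z,B(z)\rangle.$$

Since $|\psi(s)|\le3\sqrt d|s|$, Cauchy–Schwarz gives $\|B(x)\|\le12\|x\|/\sqrt d$. Hence $\mathbb E\|W-z\|^2\le144$. This yields the bounds on the covariance and on $\mathbb E\|W\|^2$. It also yields the bound on $M(W)$, because $\omega$ is Lipschitz.

Since $s\psi(s)\ge0$, and $s\psi(s)=|s|^3$ for $|s|\le3\sqrt d$,
$$m\ge d^{-3/2}\,\mathbb E\big[|\langle z,z'\rangle|^3;\ \|z\|^2,\|z'\|^2\le3d\big]\ge\mu(z).$$
If $\|W\|^2\le2d$, then $\|z\|^2\le3d$ and $\|W-z\|\le C$. On the event defining $\mu(W)$, we therefore have $|\langle W,W'\rangle|\le|\langle z,z'\rangle|+C\sqrt d$. Thus $\mu(W)\le C(1+m)$.

To bound $\zeta$, fix $z$ and write $T(z-\rho u)=W-\rho u+\Delta$, where $\Delta=B(z)-B(z-\rho u)$. Put
$$H=2\rho\,\mathbb E_e\big[(|\langle z,e\rangle|+2\rho)\,ee^{\mathsf T}\big]\succeq0.$$
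Then $\operatorname{tr}H\le C(1+\|z\|/\sqrt d)\le C\sqrt{1+v}$, where $v=\|W\|^2/d$. The bound $|\psi'(s)|\le2|s|$ and Cauchy–Schwarz give
$$|\langle\Delta,x\rangle|^2\le(u^{\mathsf T}Hu)(x^{\mathsf T}Hx)\qquad\text{for every }x.$$

Let $p=\lceil\log d\rceil$. Diagonalizing $H$ and using $\mathbb Eu_1^{2p}\le(2p/d)^p$ gives $\|u^{\mathsf T}Hu\|_{L^p}\le2p\operatorname{tr}H/d$. By Markov's inequality, $u^{\mathsf T}Hu\le C\operatorname{tr}H\cdot\log d/d$ outside a set of directions of probability $1/d$. For the remaining directions,
$$|\langle\Delta,u\rangle|\le C\sqrt{1+v}\,\frac{\log d}d,\qquad\|\Delta\|^2\le C(1+v)\frac{\log d}d.$$

Consequently, the function $x\mapsto\langle x,u\rangle-\theta(\|x\|^2/d)$ differs at $W-\rho u$ and at $T(z-\rho u)$ by at most $\epsilon=C(1+v)\log d/d$. The event defining $\zeta$ then forces $|\langle W,u\rangle-\tau_{\theta+t}(v)|\le2\epsilon$. By (4) and (11), this has probability at most $C\epsilon$. Averaging over $z$ finishes the proof. ∎

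### B.3 Balanced noise

**Proposition B.6.** *Let $0<a_1\le a_2<a^*$. Every sequence of balanced noises $\mathcal P_d$ with $d\to\infty$ has a subsequence and an exponent $\eta\in[2\sqrt3/a_2,2\sqrt3/a_1]$ with the following property. Along any further subsequence, and for any $\rho_d\to\rho\in[a_1,a_2]$,*
$$\limsup\ d\,\big(\beta_{\mathcal P_d}(\rho_d)-\bar\Phi(\rho_d)\big)\le\phi(\rho)G(\rho,\eta).\tag{18}$$

*Proof.* Pass to a subsequence on which $v=\|z\|^2/d$ converges in law to some $v_\infty$. Then $\mathbb Ev_\infty\le1$. After further extraction, one of four cases holds, and the case does not depend on $\rho_d$. In the first three, the left side of (18) is $-\infty$, so any $\eta$ works.

**Case 1: $v_\infty\not\equiv1$.** Take $s$ from Lemma B.1 and let $\theta(v)=sv-\rho/2$. The function $Q$ is continuous away from $(0,0)$. By (5) and weak convergence,
$$\lim\mathbb P_{z,u}\{z\in S_u(\theta)\}>\tfrac12,\qquad\lim\mathbb P_{z,u}\{z-\rho_du\in S_u(\theta)\}<\bar\Phi(\rho).$$
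Since $\theta(0)<0$ and $\mathbb E\xi^4\le3$, Lemma B.3(a) applies to $g=\mathbf 1\{w>\theta(v)\}$. So the level exceeds $1/2$ for a $1-o(1)$ fraction of directions. Averaging over those directions gives
$$\limsup\beta_{\mathcal P_d}(\rho_d)<\bar\Phi(\rho).\tag{19}$$

In the remaining cases $v\to1$ in probability. Then $\mathbb E|y|\le2\,\mathbb E(1-v)_+\to0$, so $M(z)\to0$. Let $m$ be as in Lemma B.5. We apply the lemmas with shift $\rho_d$.

**Case 2: $m\ge\log^2d$.** Take $T$ and $W$ from Lemma B.5, and $\kappa=0$. For large $d$ we have $\mathbb E\|W\|^2\le d-m$, so $M(W)\ge m/d$. Also $M(W)\to0$. Both $\zeta$ and the last error term of Lemma B.4 are therefore $o(M(W))$. By (16),
$$\beta_{\mathcal P_d}(\rho_d)\le\bar\Phi(\rho_d)-(c-o(1))M(W)\le\bar\Phi(\rho_d)-\frac{c\log^2d}{2d}.$$

In the last two cases $m<\log^2d$. Take $T$ to be the identity, so that $\zeta=0$, and write $M=M(z)$. Lemma B.4 gives
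$$\beta_{\mathcal P_d}(\rho_d)\le\mathbb EL_\theta(v)+o(M+1/d).\tag{20}$$

**Case 3: $dM\to\infty$.** With $\kappa=0$, (16) and (20) give $\beta_{\mathcal P_d}(\rho_d)\le\bar\Phi(\rho_d)-(c-o(1))M$.

**Case 4: $dM$ is bounded.** By diagonal extraction, assume that
$$V_j=\lim d\,\mathbb E[y^2;\ |y|\le2^{-j}]$$
exists for every $j$. These numbers decrease to some $V\ge0$. Let $\kappa$ be the point of $[\sqrt3/a_2,\sqrt3/a_1]$ nearest to $2/V$, taking the right endpoint if $V=0$. Put $\eta=2\kappa$.

Use (10) with $\delta=4^{-j}$ for a large fixed $j$. In (20), apply (8) on $|y|\le\delta$ and (15) on $|y|>\delta$. The linear terms sum to a positive multiple of $\mathbb Ey\le0$. The cubic error is at most $C\delta M$. The error from (15) is controlled by
$$\limsup d\,\delta^2\,\mathbb P\{|y|>\delta\}\le V_j-V_{2j}+4^{-j}\sup(dM),$$
which follows by splitting at $|y|=2^{-j}$. Letting $d\to\infty$ and then $j\to\infty$ bounds the left side of (18) by
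$$\frac{\phi(\rho)}8\big[6\rho+2\rho^3-4\kappa\rho^3+V\rho(\kappa^2\rho^2-3)\big].$$

The choice of $\kappa$ ensures $(V-2/\kappa)(\kappa^2\rho^2-3)\le0$ for every $\rho\in[a_1,a_2]$. Replacing $V$ by $2/\kappa$ can therefore only increase the bound, and by (1) the result is $\phi(\rho)G(\rho,\eta)$. ∎

### B.4 Proof of the theorem

We first reduce to balanced noise. Given $\mathcal P\in\mathfrak P_d(1)$, center it. This preserves $r_{\mathcal P}$ and does not increase the second moment. Project onto the span of the covariance eigenvectors with eigenvalue at most $2$, and let $n$ be the dimension of that span. Then $n\ge d/2$, and the projected noise has second moment at most $d-2(d-n)\le n^2/d$.

Multiplying by $\sqrt{d/n}$ gives a balanced noise $\mathcal P'$ on $\mathbb R^n$. Tests and shifts in the subspace lift to $\mathbb R^d$, so
$$r_{\mathcal P}(A)\le\sqrt{n/d}\;r_{\mathcal P'}(A).\tag{21}$$
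Moreover, for $a>0$, real $g$ and $d\ge4|g|/a$,
$$\sqrt{\frac nd}\Big(a+\frac gn\Big)\le a-\frac{a(d-n)}{2d}+\frac gd+\frac{2|g|(d-n)}{d^2}\le a+\frac gd.\tag{22}$$

Now suppose the theorem fails for some $\varepsilon$ along a sequence $\mathcal P_d$ with $d\to\infty$. Apply Proposition B.6 to the balanced noises $\mathcal P_d'$, obtaining a subsequence and an exponent $\eta$. For this $\eta$, there are $a_d\in[a_1,a_2]$ at which the claimed inequality fails. Pass to a further subsequence with $a_d\to a$.

Put $g=G(a,\eta)+\varepsilon/2$ and $\rho_d=a_d+g/n$. By (18) in dimension $n$,
$$\beta_{\mathcal P_d'}(\rho_d)\le\bar\Phi(a_d)-\frac{\phi(a)\varepsilon/2-o(1)}n<\bar\Phi(a_d).$$
Hence $r_{\mathcal P'_d}(\Phi(a_d))\le\rho_d$. By (21) and (22), $r_{\mathcal P_d}(\Phi(a_d))\le a_d+g/d$. By Theorem 4.1, this is less than $r_{\mathcal S(1,\eta)}(\Phi(a_d))+\varepsilon/d$ for large $d$, a contradiction. ∎

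## C Proofs of Corollary 5.2 and Proposition 5.3

*Proof of Corollary 5.2.* By Theorems 4.1 and 5.1, the coefficient of $1/d$ in (b) is the maximum over $\eta$ of
$$\mathbb EG(a,\eta)=\tfrac18\big(6\,\mathbb Ea+2\,\mathbb Ea^3-\eta\,\mathbb Ea^3-12\,\mathbb Ea/\eta\big).$$
The arithmetic–geometric mean inequality gives the stated maximizer and value. Part (a) is the case of constant $A$.

For (c), let $a_i=\Phi^{-1}(A_i)$. A gain at both points would give an exponent with $G(a_1,\eta)>0$ and $G(a_2,\eta)>0$. But by (1), $\eta\ge2$ implies $G(a_2,\eta)\le0$, and $\eta\le2$ implies $G(a_1,\eta)\le0$.

For (d), the noise is balanced, and the law of $v$ is nondegenerate and independent of $d$. So (19) holds along every subsequence and for every $\rho_d\to a$. Suppose the radii $r_d$ had $\limsup r_d\ge a$. Along a subsequence, $\rho_d=\min(r_d,a)-1/d$ would tend to $a$. Then (19) would give $r_d\le\rho_d$, which is impossible. ∎

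*Proof of Proposition 5.3.* For $1<q<2$, let the noise be $\mathcal N(0,qI)$ with probability $1/q$, and $0$ otherwise. It lies in $\mathfrak P_d(1)$. A test of level at least $1/2$ has mass at least $1-q/2$ under the Gaussian component. The Neyman–Pearson lemma then gives $\beta_{\mathcal P}(\rho)\ge\beta_q(\rho)$, with $\beta_q$ as in (13).

At $\rho=a=\Phi^{-1}(A)>a^*$, the derivative (14) is negative. Hence $\beta_q(a)>\bar\Phi(a)$ for some $q$ close to $1$. The function $\beta_q$ is continuous, decreasing and independent of $d$, so it exceeds $1-A$ on $(0,a+c]$ for some $c>0$. ∎
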